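# Confidence Sets for Solution Sets and Local Oscillation of Random Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** An unknown lower semicontinuous function on a compact metric space is observed through a random approximation. Given tail bounds for the local oscillation of the error, we construct confidence sets that cover the whole solution set for every sample size, and we bound their Hausdorff distance from it. No knowledge of the growth function or of the shape of the solution set is used. For means of i.i.d. integrands with a known Lipschitz constant, the attained radius is described by an explicit test. If the space is connected, the error probability is at most 1/8, and the growth function is bounded by a small multiple of the distance, then the same test, with another universal constant, is necessary for every procedure in a local minimax sense.

**Key words:** universal confidence sets, non-unique solutions, estimated growth function, generic chaining, minimax lower bounds

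**MSC2020:** 90C15, 90C31, 62F25, 62C20

## 1 Introduction

When an unknown objective function $f_0$ is replaced with an estimate $f_n$, one would like to know where the true solutions lie. Universal confidence sets, studied by Pflug [10] and Vogel [15], answer this question for each fixed sample size. Their size depends on the error $f_n-f_0$ and on a function $\mu$ that describes the growth of $f_0$ away from its solution set $\Psi_0$.

Usually $\mu$ is unknown. The main theorem of Vogel [16, Theorem 4] replaces it with a growth function $\mu_n$ of $f_n$. Under a uniform error bound $\beta$ and two further conditions on the growth functions, it places the estimated solutions in a neighborhood of $\Psi_0$ whose radius is at least $3\mu_n^{-1}(4\beta)$. This gives a confidence set if $\Psi_0$ is a single point. For quadratic growth and $\beta$ of order $n^{-1/2}$, radii of this type have order $n^{-1/4}$.

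Both restrictions have been studied. Level sets of the estimated objective cover non-unique solutions, see [2], [12], [15], [17], and their level can be lowered by localization [7]. But with only two solutions every covering level set may have radius of order $n^{-1/4}$ (Example 1). Takatsu and Kuchibhotla [13] adapt to unknown polynomial growth by sample splitting. They cover each solution separately, and their diameter bounds assume uniqueness. Kim and Ramdas [6] obtain locally minimax results on finite sets. For Fréchet means, Miyazaki [9] covers the whole solution set, using asymptotic critical values and no knowledge of the growth exponent. Zekhnini, Escande and Iutzeler [18] bound the distance from empirical minimizers to a general solution set in $R^p$ under quadratic growth. Theirs is an inner approximation, not a confidence set.

We give one procedure that covers an arbitrary solution set in finite samples and adapts to an arbitrary growth function (Theorem 2). It needs known tail bounds for the oscillation of $f_n-f_0$ on balls. For i.i.d. Lipschitz integrands we determine its radius (Theorem 3). We then prove a lower bound that matches up to universal constants in the defining condition (Theorem 4). The lower bound holds for every connected compact space, near every prescribed solution set, and for every growth function below a small multiple of the distance. We know of no earlier characterization of this kind. For quadratic growth on a ball in $R^p$, the optimal radius has order $n^{-1/2}$ near a finite solution set and $\sqrt{(\log n)/n}$ near a smooth curve.

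Several ingredients are borrowed. Comparisons of two points with a threshold depending on their distance were used by Rohde and Dümbgen [11, Section 2] for the minimizer of a signal on an interval, following [3]. There the threshold contains a fixed logarithmic penalty for small scales. Repeated elimination without splitting the level is the step-down principle of [4], [12]. Spending little error probability on clearly inferior candidates is the idea of the zoom correction of Zrnic and Fithian [19]. We apply it to infinitely many scales, by means of a counter driven by an estimated growth function. The lower bound combines the second moment method [5], used for hidden paths in trees in [1], with Talagrand's separated trees [14].

Section 2 fixes the model. Section 3 treats prescribed thresholds and relates them to [16]. Section 4 provides the tail bounds. Section 5 contains the main result, and Section 6 the lower bound and examples.

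## 2 Universal Confidence Sets

Let $(K,d)$ be a compact metric space, scaled to have diameter 1, and let $[\Omega,\Sigma,P]$ be a complete probability space. We consider the problems

$$(P_0)\ \ \min_{x\in K}f_0(x),\qquad\qquad (P_n)\ \ \min_{x\in K}f_n(x,\omega).$$

Both functions are real-valued and lower semicontinuous in $x$, and $f_n$ is jointly measurable. The optimal values are $\Phi_0,\Phi_n$, and the solution sets are $\Psi_0,\Psi_n$. We fix $n$ and $\alpha\in(0,1)$ and suppress $\omega$. We seek a small random set $C_n$ that contains $\Psi_0$ with probability at least $1-\alpha$. Such a statement always means that the assertion holds on an event of at least that probability.

We write $r_k=2^{-k}$ for $k\ge0$, $B(s,r)$ for the closed ball in $K$, and

$$U_rS=\{x:d(x,S)<r\},\qquad \bar U_rS=\{x:d(x,S)\le r\},\qquad \Psi^k=\bar U_{r_k}\Psi_0 .$$

The letter $S$ denotes nonempty subsets of $K$. By $N(S,r)$ we mean the largest number of points of $S$ with mutual distances greater than $r$. The closed balls of radius $r$ around such a largest family cover $S$.

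A *growth function* is a nondecreasing $\mu:[0,\infty)\to[0,\infty)$ that vanishes exactly at 0. Throughout, $\mu$ is a growth function with

**(G-$f_0$)** $\quad f_0(x)\ge\Phi_0+\mu(d(x,\Psi_0))$ for all $x\in K$.

One exists by compactness. Our procedures do not use it.

The error $\zeta_n=f_n-f_0$ enters through its local oscillation

$$O_k(S)=\sup_{s\in S}\ \sup_{x,y\in B(s,r_k)}\big(\zeta_n(x)-\zeta_n(y)\big).$$

For compact $S$ this is measurable by the projection theorem.

## 3 Approximation of the Solution Set

We first suppose that thresholds for all scales are given.

**(Cl-$\beta$)** There are numbers $\beta_k(S)\in(0,\infty]$, nondecreasing in $S$, such that for every compact $S$
$$P\{O_k(S)\ge\beta_k(S)\text{ for some }k\}\le\alpha .$$

Put $C^0=K$ and

$$C^{i+1}=\Big\{s\in C^i:\ f_n(s)-\inf_{B(s,r_k)}f_n<\beta_k(C^i)\text{ for all }k\Big\},\qquad C_n=\bigcap_iC^i .$$

**Theorem 1 (Prescribed Thresholds).** *Let (Cl-$\beta$) hold. With probability at least $1-\alpha$ we have $\Psi_0\subset C_n$, and $C_n\subset\Psi^{m+1}$ for every $m$ such that $\mu(r_{k+1})\ge2\beta_k(\Psi^k)$ for $k=0,\dots,m$.*

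*Proof.* Suppose that $O_k(\Psi_0)<\beta_k(\Psi_0)$ for all $k$. For $s\in\Psi_0$ we have $f_n(s)-\inf_{B(s,r_k)}f_n\le O_k(\Psi_0)$. By monotonicity and induction, $\Psi_0\subset C^i$ for all $i$.

Clearly $C^0=\Psi^0$. Assume $C^k\subset\Psi^k$ with $k\le m$. Let $s\in C^k\setminus\Psi^{k+1}$, and let $x_0\in\Psi_0$ be nearest to $s$. Then $d(s,x_0)\le r_k$ and
$$f_n(s)-f_n(x_0)\ge\mu(r_{k+1})-\beta_k(\Psi_0)\ge\beta_k(\Psi^k)\ge\beta_k(C^k).$$
Hence $s\notin C^{k+1}$, which shows $C^{k+1}\subset\Psi^{k+1}$. □

The assumption (C$f$) of [16] says that $P\{\sup_K|\zeta_n|\ge\beta\}\le\alpha$. It implies (Cl-$\beta$) with $\beta_k\equiv2\beta$. Then $C_n$ is the level set $\{f_n<\Phi_n+2\beta\}$, known from Vogel's relaxation approach [15], [17]. It lies in $U_\delta\Psi_n$ whenever $\mu_n(\delta)\ge2\beta$, and hence in the confidence set obtained from [16, Theorem 4]. The gain comes from thresholds that decrease with the scale. It cannot be had by choosing a better level.

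**Example 1.** Let $K=[0,1]$, $f_0(x)=d(x,\{\frac14,\frac34\})^2$ and $f_n(x)=f_0(x)+\bar zx/2$, where $\bar z$ is the mean of $n$ independent fair signs. By symmetry suppose $\bar z>0$. A level set of $f_n$ that contains $\frac34$ also contains $\frac14-t$ for $t=\min\{\frac14,\frac12\sqrt{\bar z}\}$. This point has distance of order $n^{-1/4}$ from $\Psi_0$.

## 4 Sufficient Conditions for Local Concentration

In the main result the scales are treated separately.

**(Cl-$\mathcal H$)** There are functions $\mathcal H_k(S,\cdot):[0,\infty]\to[0,\infty)$, nonincreasing in the last argument and nondecreasing in $S$, such that for all compact $S$, all $k$ and all $t$
$$P\{O_k(S)\ge t\}\le\mathcal H_k(S,t).$$

This condition does not refer to a sampling scheme. We verify it for functions which are expectations.

**(L)** We have $f_0(x)=\mathrm E\varphi(x,Z)$ and $f_n(x)=\frac1n\sum_{i=1}^n\varphi(x,Z_i)$, where the $Z_i$ are independent copies of $Z$. The integrand is measurable and integrable, and $\varphi(\cdot,z)$ is 1-Lipschitz for all $z$.

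Other known Lipschitz constants are handled by scaling, and Hölder integrands by passing to a power of $d$.

For finite $T$ let $\gamma_2(T)=\inf\max_{x\in T}\sum_{j\ge0}2^{j/2}d(x,T_j)$, the infimum being over $T_j\subset T$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$. The generic chaining bound [14, Chapter 2] states that a process with
$$P\{|X_x-X_y|\ge u\}\le2\exp\big(-u^2/(2d(x,y)^2)\big)\qquad(u>0,\ x\neq y)$$
satisfies $\mathrm E\max_{x,y\in T}|X_x-X_y|\le c\,\gamma_2(T)$ with a universal $c$. For $A\subset K$ put

$$\Gamma_n(A)=\inf\Big\{\sup_{x\in A}d(x,T)+\gamma_2(T)/\sqrt n:\ T\subset K\text{ finite and nonempty}\Big\}.$$

This quantity is nondecreasing in $A$.

**Lemma 1.** *There is a universal constant $c_0$ such that (L) implies (Cl-$\mathcal H$) with*

$$\mathcal H_k(S,t)=N(S,8r_k)\exp\Big(-\frac{n}{648r_k^2}\Big[t-c_0\sup_{s\in S}\Gamma_n(B(s,9r_k))\Big]_+^2\Big).\tag{1}$$

*Proof.* Cover $S$ by $N(S,8r_k)$ balls $B(s_i,8r_k)$ with $s_i\in S$. Let $Y_i$ be the oscillation of $\zeta_n$ on $B(s_i,9r_k)$. Then $O_k(S)\le\max_iY_i$.

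By Hoeffding's inequality the chaining bound applies to $\sqrt n\,\zeta_n$. Moreover $\zeta_n$ is 2-Lipschitz. Hence $\mathrm EY_i\le c_0\Gamma_n(B(s_i,9r_k))$ with $c_0=\max\{4,c\}$.

Replacing one observation changes $Y_i$ by at most $36r_k/n$. The bounded differences inequality [8] gives $P\{Y_i\ge\mathrm EY_i+u\}\le\exp(-nu^2/(648r_k^2))$. Now sum over $i$. □

## 5 Estimation of the Growth Function

One could divide $\alpha$ among the scales in advance, say proportionally to $(k+1)^{-2}$, and apply Theorem 1. The threshold at radius $r$ would then contain a term of order $r\sqrt{\log\log(1/r)/n}$, even for a unique solution. We avoid this by estimating the growth at each scale. A scale at which $f_n$ rises clearly uses up almost none of the error probability.

### 5.1 The Main Result

Let $A_k(s)=B(s,r_k)\setminus B(s,r_{k+1})$. With $\inf\emptyset=\infty$ define

$$\Delta_k(s)=f_n(s)-\inf_{A_k(s)}f_n,\qquad \hat\mu_k(S)=\inf_{s\in S}\Big(\inf_{A_k(s)}f_n-\inf_{B(s,r_k)}f_n\Big)\ge0 .$$

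The estimates $\hat\mu_k(S)$ determine a counter $v_k(S)$ and levels $\varepsilon_k(S)$:

$$v_0(S)=1,\qquad \varepsilon_k(S)=\frac{\alpha}{2v_k(S)^2},\qquad v_{k+1}(S)=v_k(S)+\min\Big\{1,\frac{\mathcal H_k(S,\hat\mu_k(S)/2)}{\varepsilon_k(S)}\Big\}.\tag{2}$$

A point $s$ is *rejected relative to $S$* if for some $k$

$$\Delta_k(s)>0\quad\text{and}\quad\mathcal H_k(S,\Delta_k(s))\le\varepsilon_k(S).$$

From now on $C^0=K$, the set $C^{i+1}$ consists of the points of $C^i$ that are not rejected relative to $C^i$, and $C_n=\bigcap_iC^i$. All these sets contain $\Psi_n$.

**Theorem 2 (Two-Sided Approximation of the Solution Set).** *Let (Cl-$\mathcal H$) hold.*

*(i) With probability at least $1-\alpha$ we have $\Psi_0\subset C_n$.*

*(ii) Put $N_k=N(\Psi_0,8r_k)$. If*
$$\sum_{k=0}^mN_k^4\,\mathcal H_k\big(\Psi^k,\tfrac13\mu(r_{k+3})\big)\le\frac{\alpha}{128},\tag{3}$$
*then $C_n\subset\bar U_{r_{m+1}}\Psi_0$ with probability at least $1-\alpha/128$.*

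*Proof of (i).* We compare (2) with a deterministic recursion. Write $O_k=O_k(\Psi_0)$ and $H_k=\mathcal H_k(\Psi_0,\cdot)$, and put
$$g_k=\inf_{s\in\Psi_0}\inf_{A_k(s)}f_0-\Phi_0\in[0,\infty].$$
Define

$$u_0=1,\qquad e_k=\frac{\alpha}{2u_k^2},\qquad q_k=\min\{e_k,H_k(g_k)\},\qquad u_{k+1}=u_k+\frac{q_k}{e_k}.$$

Since $u_{k+1}\le2u_k$, we have
$$q_k=\frac{\alpha(u_{k+1}-u_k)}{2u_k^2}\le\alpha\Big(\frac1{u_k}-\frac1{u_{k+1}}\Big).$$
Thus $\sum_kq_k\le\alpha$.

The set $\{t:H_k(t)\le q_k\}$ is empty or an upper interval, and $P\{O_k\ge t\}\le q_k$ for each of its elements. Hence $P\{H_k(O_k)\le q_k\}\le q_k$. Therefore the event
$$G=\{H_k(O_k)>q_k\text{ for all }k\}$$
has probability at least $1-\alpha$. We work on $G$ and let $S\supset\Psi_0$ be arbitrary.

For $s\in\Psi_0$, $y\in A_k(s)$ and $x\in B(s,r_k)$ we have $f_n(y)-f_n(x)\le f_0(y)-\Phi_0+O_k$. So $\hat\mu_k(S)\le g_k+O_k\le2\max\{g_k,O_k\}$, and
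$$\mathcal H_k(S,\hat\mu_k(S)/2)\ge\min\{H_k(g_k),H_k(O_k)\}\ge q_k .$$
If $v_k(S)\ge u_k$, then $\varepsilon_k(S)\le e_k$, and the increment in (2) is at least $q_k/e_k$. By induction, $v_k(S)\ge u_k$ and $\varepsilon_k(S)\le e_k$ for all $k$.

Now let $s\in\Psi_0$ and $\Delta_k(s)>0$. Then $g_k<\infty$ and $\Delta_k(s)\le O_k-g_k$. In particular $O_k\ge g_k$, so $H_k(g_k)\ge H_k(O_k)>q_k$. This forces $q_k=e_k$. Consequently
$$\mathcal H_k(S,\Delta_k(s))\ge H_k(O_k)>e_k\ge\varepsilon_k(S).$$
So no solution is rejected relative to a superset of $\Psi_0$. Induction over $i$ gives (i).

*Proof of (ii).* Put $t_j=\mu(r_{j+3})/3$ and $p_j=\mathcal H_j(\Psi^j,t_j)$. By (3), with probability at least $1-\alpha/128$ we have $O_j(\Psi^j)<t_j$ for all $j\le m$. On this event we prove $C^k\subset\Psi^k$ for $k\le m+1$ by induction. The case $k=0$ is clear. Let $k\le m$ and $S=C^k\subset\Psi^k$.

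Call an index $j<k$ *regular* if $j\le k-3$ and no two points of $\Psi_0$ have a distance in $(r_j/4,2r_j]$.

Firstly, regular indices hardly move the counter. Let $j$ be regular, $s\in S$ and $y\in A_j(s)$, and let $x_0\in\Psi_0$ be nearest to $s$. Since $d(s,x_0)\le r_j/8$, we have $3r_j/8<d(y,x_0)\le9r_j/8$. Each point of $\Psi_0$ has distance at most $r_j/4$ or more than $2r_j$ from $x_0$. Hence $d(y,\Psi_0)>r_j/8=r_{j+3}$. Both $y$ and $x_0$ lie in $B(s,r_j)$, and $s\in\Psi^j$. Thus $f_n(y)-f_n(x_0)\ge3t_j-t_j$. It follows that $\hat\mu_j(S)\ge2t_j$ and
$$v_{j+1}(S)-v_j(S)\le p_j/\varepsilon_j(S).\tag{4}$$

Secondly, there are few irregular indices. Fix $l\le k$, and choose $N_l$ points of $\Psi_0$ such that the balls of radius $8r_l$ around them cover $\Psi_0$. If $j\le l-7$, then $8r_l\le r_j/16$. If such a $j$ is irregular, two of the chosen points therefore have a distance in $(r_j/8,4r_j]$. One pair accounts for at most five values of $j$. So the number of irregular $j<l$ is at most
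$$6+\tfrac52N_l(N_l-1)\le6N_l^2 .$$

Thirdly, we show $v_l(S)\le8N_l^2$ for all $l\le k$. Suppose this holds for all $j<l$. Then $\varepsilon_j(S)\ge\alpha/(128N_j^4)$ for these $j$. By (3) and (4), the regular indices below $l$ add at most 1 to the counter in total. Each irregular index adds at most 1. Hence $v_l(S)\le2+6N_l^2\le8N_l^2$. In particular, using (3) again,
$$\varepsilon_k(S)\ge\frac{\alpha}{128N_k^4}\ge p_k .$$

Finally, let $s\in S\setminus\Psi^{k+1}$. A nearest solution $x_0$ belongs to $A_k(s)$, so
$$\Delta_k(s)\ge f_n(s)-f_n(x_0)\ge\mu(r_{k+1})-t_k\ge t_k>0 .$$
Therefore $\mathcal H_k(S,\Delta_k(s))\le p_k\le\varepsilon_k(S)$, and $s$ is rejected. Thus $C^{k+1}\subset\Psi^{k+1}$. □

The proof shows that each $C^i$ is already a confidence set, and that $m+1$ rounds suffice in (ii).

### 5.2 Functions Which Are Expectations

For compact $S$ put

$$w_n(S,r)=\sup_{s\in S}\Gamma_n(B(s,r))+r\sqrt{\frac{\log N(S,r)}{n}} .$$

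Given $S$, $\mu$, $m$ and a constant $a>0$, we say that the test **(T-$a$)** is passed if

$$a\,\mu(ar_k)\ge w_n(S,r_k)\qquad\text{for }k=0,\dots,m,\tag{5}$$

$$\sum_{k=0}^m\exp\Big(-n\Big(\frac{a\,\mu(ar_k)}{r_k}\Big)^2\Big)\le\alpha .\tag{6}$$

Let $\mathcal P(S,\mu,m)$ be the class of problems that satisfy (L), satisfy (G-$f_0$) with $\mu$, and have $\Psi_0\subset\bar U_{r_m}S$. We build $C_n$ from the tail functions (1). It depends on none of $S,\mu,m$, and by Theorem 2 it covers $\Psi_0$ with probability at least $1-\alpha$ for every problem satisfying (L).

**Theorem 3 (Attained Radius).** *There is a universal $a_0>0$ with the following property. If $\alpha\le1/2$ and (T-$a_0$) is passed, then for every problem in $\mathcal P(S,\mu,m)$*
$$\Psi_0\subset C_n\subset\bar U_{r_{m+1}}\Psi_0$$
*with probability at least $1-\frac{129}{128}\alpha$.*

*Proof.* Let $a=a_0=\min\{2^{-10},1/(6c_0)\}$. We verify (3). Fix $k\le m$ and put
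$$x_k=n\big(a\mu(ar_k)/r_k\big)^2,\qquad t_k=\mu(r_{k+3})/3,\qquad l=\max\{k-4,0\}.$$

We have $\Psi^k\subset\bar U_{2r_k}S$. Passing to nearest points of $S$ and using (5), we obtain
$$N_k\le N(\Psi^k,8r_k)\le N(S,r_k)\le e^{x_k}.$$
Each ball $B(s,9r_k)$ with $s\in\Psi^k$ lies in a ball $B(s',r_l)$ with $s'\in S$. Since $ar_l\le r_{k+3}$, condition (5) gives
$$c_0\Gamma_n(B(s,9r_k))\le c_0a\,\mu(ar_l)\le t_k/2 .$$
Moreover $nt_k^2/r_k^2\ge x_k/(9a^2)$. Hence (1) yields
$$\mathcal H_k(\Psi^k,t_k)\le\exp\big(x_k-x_k/(23328a^2)\big)\le e^{-12x_k}.$$
By (6), $e^{-x_k}\le\alpha\le1/2$. So the $k$-th term of (3) is at most $e^{-8x_k}\le e^{-x_k}/128$. Summing and using (6) proves (3). □

## 6 Optimality of the Radius

We now show that each part of the test is needed. The competing procedure may know $\varphi,S,\mu$ and $m$. Only the distribution of $Z$ is unknown to it, and it need only contain some solution.

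**Theorem 4 (Lower Bound).** *There is a universal $a_1$ with the following property. Let $K$ be connected, $\alpha\le1/8$, and $\mu(r)\le r/128$ for all $r$. Suppose that (T-$a_1$) is not passed. Let $\tilde C_n$ be any procedure with $P\{\tilde C_n\cap\Psi_0\ne\emptyset\}\ge1-\alpha$ for all problems satisfying (L). Then for some problem in $\mathcal P(S,\mu,m)$*
$$P\{\tilde C_n\not\subset U_{r_m/8}\Psi_0\}\ge\tfrac12 .$$

### 6.1 Hidden Solutions

We keep the assumptions of Theorem 4. Put
$$\tilde\mu(r)=\sup_{u\ge0}\big\{\mu(u)-\tfrac12(u-r)_+\big\}.$$
This function is $\frac12$-Lipschitz. It satisfies $\mu(r)\le\tilde\mu(r)\le\mu(2r)$, because the terms with $u>2r$ are negative.

Choose a finite nonempty set $S_0\subset\bar U_{r_m}S$ and put $h=\tilde\mu(d(\cdot,S_0))$. Choose also a finite set $I$ and functions $W_\sigma$ on $K$, $\sigma\in\{-1,1\}^I$, such that

**(W)** each $W_\sigma$ is $\frac12$-Lipschitz, vanishes on $U_{r_m/8}S_0$, and satisfies $W_{-\sigma}=-W_\sigma$.

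We take $Z=\sigma$ and $\varphi(\cdot,\sigma)=h-W_\sigma$. For $\theta\in[0,1)^I$, let $Q_\theta$ make the signs $\sigma_b$ independent with means $\theta_b$. All these problems satisfy (L). Under $Q_0$ the objective is $h$, so this problem belongs to $\mathcal P(S,\mu,m)$ and has $\Psi_0=S_0$. Call $\theta$ *misleading* if $\mathrm E_\theta W_\sigma(y)>h(y)$ for some $y\in K$.

**Lemma 2.** *The conclusion of Theorem 4 holds under $Q_0$ in each of the following cases.*

*(a) There is a distribution $\pi$ on finitely many misleading vectors such that, for independent $\theta,\theta'\sim\pi$,*
$$\chi:=\mathrm E\big[e^{n\langle\theta,\theta'\rangle}-1\big]\le1/4 .$$

*(b) Some misleading vector has a single nonzero entry $\vartheta$, and $\vartheta\le1/2$, $n\vartheta^2\le\frac16\log(1/\alpha)$.*

*Proof.* Let $F$ be the event $\tilde C_n\subset U_{r_m/8}S_0$. For misleading $\theta$, the objective has a negative minimum but is nonnegative on $U_{r_m/8}S_0$. Hence $Q_\theta^n(F)\le\alpha$.

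In case (a), the $\chi^2$-divergence of $\int Q_\theta^n\,d\pi$ from $Q_0^n$ equals $\mathrm E\prod_b(1+\theta_b\theta_b')^n-1\le\chi$. Their total variation distance is thus at most $\frac12\sqrt\chi\le\frac14$. So $Q_0^n(F)\le\alpha+\frac14\le\frac12$.

In case (b), the Cauchy–Schwarz inequality gives
$$Q_0^n(F)^2\le\alpha(1-\vartheta^2)^{-n}\le\alpha e^{2n\vartheta^2}\le\alpha^{2/3}\le\tfrac14 .\qquad□$$

We also need trees. A *separated tree* is a finite rooted tree whose leaves are distinct points of $K$. Each inner vertex $u$ has $M(u)\ge2$ children and a weight $\lambda(u)>0$, subject to two conditions:

- two leaves with last common ancestor $u$ have distance at least $\lambda(u)$;
- $\lambda(u')\le\lambda(u)/4$ for each inner child $u'$ of $u$.

The *size* of the tree is the minimum, over all leaves, of $\sum\lambda(u)\sqrt{\log M(u)}$, where $u$ runs through the ancestors of the leaf.

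Talagrand [14, Section 3.1] proves that there is a universal $c_1\ge1$ such that every finite $T$ with $|T|\ge2$ contains the leaves of a separated tree of size at least $\gamma_2(T)/c_1$. His vertices are sets. To obtain the present form, pick one point from each terminal set and delete the vertices with only one child.

### 6.2 Proof of Theorem 4

Put $a=a_1=384c_1$. Since $K$ is connected and has diameter 1, every distance in $[0,\frac12]$ from a given point is realized.

We use the tents
$$b_{y,\rho}(x)=\tfrac14\big(\rho/8-d(x,y)\big)_+ .$$
If several tents are positive on disjoint sets, their signed sum $W_\sigma=\sum_i\sigma_ib_{y_i,\rho_i}$ is $\frac12$-Lipschitz. Put $\vartheta(\rho)=64\mu(\rho)/\rho\le\frac12$. If $h(y_i)\le\mu(\rho_i)$, then the vector with the single nonzero entry $\vartheta(\rho_i)$ at position $i$ is misleading, because it gives $\mathrm E_\theta W_\sigma(y_i)=2\mu(\rho_i)$.

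Since the test fails, one of three cases occurs.

*Case 1: (6) fails.* Take $S_0=\{s\}$ with $s\in S$. For $k\le m$ choose $y_k$ with $d(y_k,s)=r_k/2$. The tent $b_{y_k,r_k}$ is positive only at distances in $(3r_k/8,5r_k/8)$ from $s$, and these intervals are disjoint. So (W) holds, and $h(y_k)\le\mu(r_k)$.

Put $z_k=n\vartheta(r_k)^2$. If some $z_k\le\frac16\log(1/\alpha)$, Lemma 2(b) applies. Otherwise let $e^{-x_k}$ be the terms of (6). As $a\ge256$, we have $x_k\ge13z_k$, and so
$$D:=\sum_{k\le m}e^{-z_k}\ge\sum_{k\le m}e^{-x_k}e^{12z_k}>\alpha\cdot\alpha^{-2}\ge8 .$$
Give the $k$-th misleading vector the probability $e^{-z_k}/D$. Then $\chi\le\sum_ke^{-z_k}/D^2=1/D$, and Lemma 2(a) applies.

*Case 2: $a\mu(ar_k)<2r_k\sqrt{(\log N)/n}$ for some $k\le m$, where $N=N(S,r_k)$.* Let $S_0$ consist of $N$ points $s_i\in S$ with mutual distances greater than $r_k$. Choose $y_i$ with $d(y_i,s_i)=r_k/4$. The tent $b_{y_i,r_k}$ is positive only at distances in $(r_k/8,3r_k/8)$ from $s_i$. So these tents satisfy (W), and $h(y_i)\le\mu(r_k)$. Furthermore,
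$$n\vartheta(r_k)^2\le(128/a)^2\log N\le\tfrac14\log N .$$
The uniform distribution on the $N$ misleading vectors gives $\chi\le(N^{1/4}-1)/N\le\frac14$. Lemma 2(a) applies.

*Case 3: $a\mu(ar_k)<2\Gamma_n(B)$ for some $k\le m$ and some $B=B(s,r_k)$ with $s\in S$.* The ball $B$ is infinite. Select $M=\lceil e^n\rceil$ points of $B$ successively, each as far as possible from the preceding ones, and call this set $T$. Its points have mutual distances at least $\delta=\sup_{x\in B}d(x,T)>0$. They are therefore the leaves of a one-level separated tree of size $\delta\sqrt{\log M}\ge\delta\sqrt n$.

Since $\Gamma_n(B)\le\delta+\gamma_2(T)/\sqrt n$, either this tree or Talagrand's tree in $T$ has size
$$\Lambda\ge\sqrt n\,\Gamma_n(B)/(2c_1).$$
We fix that tree. It satisfies $\log M(u)\le\log M\le2n$ for all inner vertices. Let $\lambda_0$ be the weight of its root. Let $\nu$ be the distribution of the leaf reached from the root by choosing children uniformly.

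We next choose $S_0$. Put $\rho=\max\{\lambda_0,r_m/2\}$ and take $s'$ with $d(s,s')=r_m/2$. For one of the points $s_0\in\{s,s'\}$ we have $\nu(U_{\rho/2}\{s_0\})\le\frac12$. Indeed, if $\rho=\lambda_0$, such a ball contains leaves below at most one child of the root. If $\rho=r_m/2$, the two balls are disjoint. Let $S_0=\{s_0\}$, and let $T'$ be the set of leaves outside $U_{\rho/2}S_0$. Then $\nu(T')\ge\frac12$.

Let $I$ be the set of vertices other than the root, and let $b^-$ be the parent of $b\in I$. For a leaf $t$, let $I(t)\subset I$ consist of the vertices on the path to $t$, including $t$. Put
$$V_\sigma(t)=\sum_{b\in I(t)}\lambda(b^-)\sigma_b .$$
The weights decrease geometrically, so $|V_\sigma|\le\frac43\lambda_0$. If $t\neq t'$ have last common ancestor $u$, then
$$|V_\sigma(t)-V_\sigma(t')|\le\tfrac83\lambda(u)\le\tfrac83d(t,t').$$
The function equal to $V_\sigma$ on $T'$ and to 0 on $U_{\rho/4}S_0$ is therefore 6-Lipschitz. Extend it to a 6-Lipschitz function $\tilde V_\sigma$ on $K$ by McShane's formula. Then
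$$W_\sigma=(\tilde V_\sigma-\tilde V_{-\sigma})/24$$
satisfies (W) and equals $V_\sigma/12$ on $T'$.

For a leaf $t$ define $\theta_b(t)=\frac18\sqrt{(\log M(b^-))/n}<1$ if $b\in I(t)$, and $\theta_b(t)=0$ otherwise. For $t\in T'$ we have $d(t,s_0)\le\frac32r_k$, and hence
$$\mathrm E_{\theta(t)}W_\sigma(t)\ge\frac{\Lambda}{96\sqrt n}\ge\frac{\Gamma_n(B)}{192c_1}>\frac{a\mu(ar_k)}{384c_1}\ge\mu(3r_k)\ge h(t).$$
Thus $\theta(t)$ is misleading for every $t\in T'$.

It remains to bound $\chi$. Let $m(t,t')$ be the $\nu$-mass of the leaves below the last common vertex of the paths to $t$ and $t'$, with $m(t,t)=\nu\{t\}$. Then
$$e^{n\langle\theta(t),\theta(t')\rangle}=m(t,t')^{-1/64}.$$
For fixed $t$, all $t'$ with $m(t,t')\le x$ lie below the first vertex of mass at most $x$ on the path to $t$. Their total mass is thus at most $x$. Consequently
$$\iint\big(m(t,t')^{-1/64}-1\big)\,d\nu(t)\,d\nu(t')\le\int_0^1x^{-1/64}\,dx-1=\tfrac1{63}.$$
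Let $\pi$ be the law of $\theta(t)$ under $\nu$ conditioned on $T'$. The integrand is nonnegative, so $\chi\le\frac4{63}$. Lemma 2(a) completes the proof. □

### 6.3 Euclidean Constraint Sets

**Corollary 1.** *Let $K$ be a Euclidean ball of diameter 1 in $R^p$, $p\le n$, and let $\alpha\le1/8$. Let $\mu(r)=\min\{r,r^\gamma\}/128$ with $\gamma>1$, and put*
$$J_m=p+\log N(S,r_m)+\log(1/\alpha).$$
*There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that the conclusion of Theorem 3 holds if $nr_m^{2\gamma-2}\ge C_\gamma J_m$, and that of Theorem 4 holds if $nr_m^{2\gamma-2}\le c_\gamma J_m$.*

*Proof.* For $r\le1$, the set $B(s,r)$ contains a Euclidean ball of diameter $r$ and lies in one of radius $r$. The entropy bounds of Dudley and Sudakov for $\gamma_2$ [14, Chapter 2] show that $\Gamma_n(B(s,r))$ lies between universal multiples of $r\sqrt{p/n}$.

For $a=a_0$, the exponents in (6) grow by the factor $4^{\gamma-1}$ when $k$ decreases by one, while $N(S,r_k)$ does not grow. Hence the first inequality implies (5) and (6). For $a=a_1$, the second inequality implies that (5) fails at $k=m$ or that the last term of (6) exceeds $\alpha$. □

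Fix $p$, $S$ and $\alpha$, and let $\gamma=2$. The optimal radius then has order $n^{-1/2}$ if $S$ is finite, which covers Example 1. It has order $\sqrt{(\log n)/n}$ if $S$ is a compact smooth curve. The same set $C_n$ attains both rates.

Condition (6) is decisive for sharp minima. Let $\mu(r)=r/128$ and let $S$ be one point. For large $n$, (5) holds at all scales, and (6) becomes $m+1\le\alpha e^{c'n}$, where $c'$ depends only on $a$. The optimal radius is then positive but doubly exponentially small in $n$.

### 6.4 Outlook

The constants $a_0$ and $a_1$ are far apart, and we have made no attempt to optimize them. Theorem 4 concerns the least favorable integrand with a given Lipschitz constant. For a particular integrand, better functions $\mathcal H_k$ may exist, and Theorem 2 can use them. We have not treated estimated tail functions, estimated constraints, or the cost of computing $C_n$.
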